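# Network Damping and Fixed Step-Size Convergence of Distributed Dual Subgradient Methods with Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the distributed dual subgradient (DDSG) method with averaging does when its step-size $\eta$ is held fixed and it is never stopped. Known bounds leave an error proportional to $\eta$. We consider linear programs in which each coupling constraint involves at most half of the agents. For every $\eta>0$, we prove that the last primal and dual iterates converge to the solution set of an explicit penalized problem, with constraint violation $O(1/t)$. For small $\eta$, the primal limit points are exactly optimal. Convergence is caused by the network: the centralized method can oscillate forever. A modified method needs no sparsity and incurs no penalty. It solves every feasible linear program with bounded local sets over time-varying networks, with primal and dual errors $O((\eta^{-1}+\eta)/t)$ at every fixed step-size. The proofs rest on a second-order analogue of the perceptron cycling theorem.

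## 1 Introduction

Many dispatch and resource allocation problems couple the decisions of $N$ agents through shared balance equations. We consider problems of the form

$$
\mathcal P:\quad \text{minimize } f(x):=\sum_{j=1}^N f_j(x_j)\quad\text{subject to}\quad G(x):=\sum_{j=1}^N g_j(x_j)=0,\quad x_j\in\mathbb X_j .
$$

Here each $\mathbb X_j$ is a polytope, $f_j$ and $g_j$ are affine, $g_j$ takes values in $\mathbb R^M$, and $\mathcal P$ is feasible. Convex piecewise linear costs and coupling inequalities can be put in this form with bounded auxiliary variables.

In DDSG methods, each agent computes a best response to a local price and updates that price using messages from its neighbors. For the vanilla methods, a fixed step-size yields approximate solutions [1, 2], and exact convergence is proved with decaying step-sizes [3]. For a polyhedral dual function with a unique maximizer, centralized primal averages started after a transient have suboptimality $O(\eta+1/t)$ [4]. Linear rates can be reached by restarting with shrinking step-sizes [5] or by solving augmented Lagrangian subproblems [6].

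We study the method with averaging of Nesterov and Shikhman [7], in the distributed form of Liang, Wang and Yin [8]. Liu, Bose, Nguyen, Guo, Doan and Beck [9] bound a combined last-iterate error metric by $O(\eta)$, and take $\eta\propto1/\sqrt T$ for a horizon $T$. At a fixed $\eta$, their analysis gives constraint violation $O(1/\sqrt t)$ and a suboptimality bound that does not vanish. It leaves open whether the iterates keep oscillating or settle, and where they would settle.

Our first result, Theorem 1, shows that on sparsely coupled linear programs the iterates converge for every $\eta$, and it identifies the set they converge to. The scaled prices follow a second-order recursion in which discretization injects energy. The consensus lag makes each agent overweight its own recent residuals, and this removes more energy than is injected.

Our second result, Theorem 2, builds the same effect into the algorithm. On linear programs, it replaces the error floor $O(\eta)$ by $O(\eta/t)$, with a constant that does not depend on the costs. It covers time-varying networks and bounds suboptimality and infeasibility separately, two directions proposed in [9]. We know of no earlier dual subgradient method whose last primal and dual iterates are proved to solve all such programs at an arbitrary fixed step-size.

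Both results follow from one energy inequality, Theorem 3. Its closest relatives are the perceptron cycling theorem [10] and its robust versions [11, 12], which concern first-order recursions, and the energy bound for optimistic fictitious play in two-strategy games [13]. Our induction over the set of responses in use follows an idea of Robinson [14].

Section 2 states the results and Section 3 proves them. Three small dispatch problems show their limits.

- *Resonance* (Section 4). Without sparsity, the original method can oscillate forever at arbitrarily small step-sizes.
- *Wandering prices* (Section 5). On a degenerate problem, the dual iterates can converge to the optimal set without converging to a point.
- *Slow tie-breaking* (Section 6). On a degenerate problem, the distance to the limit can be of order $1/\sqrt t$.

## 2 The dual subgradient method with averaging at a fixed step-size

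Let $\mathbb X=\prod_j\mathbb X_j$, and stack the local residuals as $g(x)=(g_j(x_j))_j\in(\mathbb R^M)^N$. For local prices $z=(z_j)_j$ and a common price $\lambda\in\mathbb R^M$, define

$$
\mathcal L(x,z)=f(x)+\langle z,g(x)\rangle,\qquad \mathcal D(\lambda)=\min_{x\in\mathbb X}\big[f(x)+\langle\lambda,G(x)\rangle\big].
$$

Write $\mathcal P^\star$ for the optimal value, and $\mathbb X^\star$, $\mathbb Z^\star$ for the primal and dual optimal sets.

Matrices of size $N\times N$ act blockwise on $(\mathbb R^M)^N$. Put $\Pi=\mathbf 1\mathbf 1^\top/N$. The weight matrix $W$ is symmetric and doubly stochastic, with $\sigma:=\|W-\Pi\|<1$. Let $\Lambda=I-W$, with pseudoinverse $\Lambda^\dagger$. For affine equality constraints, the method of [8, 9] reads as follows. Ties may be broken arbitrarily.

**Algorithm 1.** Fix $\eta>0$ and set $z(1)=Z(0)=0$. For $t=1,2,\dots$:

$$
\begin{aligned}
X(t)&\in\arg\min_{x\in\mathbb X}\mathcal L(x,z(t)), & x(t)&=\frac{(t-1)x(t-1)+X(t)}{t},\\
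Z(t)&=WZ(t-1)+g(X(t)), & z(t+1)&=\frac{t\,z(t)+\eta Z(t)}{t+1}.
\end{aligned}
$$

Its limit is described by the problem

$$
\mathcal P_\eta:\quad\text{minimize } f_\eta(x):=f(x)+\frac\eta2\langle g(x),\Lambda^\dagger g(x)\rangle\quad\text{subject to}\quad G(x)=0,\ x\in\mathbb X .
$$

The quadratic form is the resistive loss of routing the injections $g_j(x_j)$ over the *communication* graph, with conductances given by $W$. A penalized problem also governs fixed-step decentralized gradient descent on smooth functions [15].

Let $\mathcal P_\eta^\star$ and $\mathbb X_\eta$ be the optimal value and optimal set of $\mathcal P_\eta$. Since $\Lambda^\dagger$ is positive definite on $\ker\Pi$, both $g$ and $f$ are constant on $\mathbb X_\eta$. Fix $x^\circ\in\mathbb X_\eta$ and put $g^\circ=g(x^\circ)$. We then have

$$
\mathbb X_\eta=\{x\in\mathbb X: g(x)=g^\circ,\ f(x)=f(x^\circ)\}.
$$

The matching set of local prices is

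$$
\mathbb Z_\eta:=\{z:\ \Lambda z=\eta g^\circ,\ \ \mathcal L(v,z)\ge\mathcal L(x^\circ,z)\text{ for all vertices } v \text{ of }\mathbb X\}.
$$

It is nonempty, because it contains $\mathbf 1\otimes\lambda+\eta\Lambda^\dagger g^\circ$ for every Lagrange multiplier $\lambda$ of $\mathcal P_\eta$.

We say that coupling constraint $m$ *involves* agent $j$ if the $m$-th entry of $g_j$ is nonconstant on $\mathbb X_j$. We call $\mathcal P$ *nondegenerate* if $G$ maps the affine hull of every face of $\mathbb X$ containing a feasible point onto $\mathbb R^M$. This holds for every right-hand side of the coupling constraints outside finitely many hyperplanes.

**Theorem 1.** *Suppose that each coupling constraint involves at most $k$ agents, where*

$$
\frac kN<\frac2{3+\sigma}.\tag{1}
$$

*In particular, $k\le N/2$ suffices on every network. Then Algorithm 1 has the following properties.*

*(i) For every $\eta>0$,*

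$$
\|G(x(t))\|=O(1/t),\qquad |f_\eta(x(t))-\mathcal P_\eta^\star|=O(\log t/t),
$$

$$
\operatorname{dist}(x(t),\mathbb X_\eta)+\operatorname{dist}(z(t),\mathbb Z_\eta)=O(1/\sqrt t).
$$

*(ii) If $\mathcal P$ is nondegenerate, then for every $\eta>0$ the set $\mathbb Z_\eta$ is a single point $z^\circ$, and*

$$
\operatorname{dist}(x(t),\mathbb X_\eta)+\|z(t)-z^\circ\|=O(1/t).
$$

*(iii) There is $\eta_0>0$ such that, for every $\eta<\eta_0$, the set $\mathbb X_\eta$ consists of the minimizers of $\langle g,\Lambda^\dagger g\rangle$ over $\mathbb X^\star$, and $|f(x(t))-\mathcal P^\star|=O(\log t/t)$.*

Condition (1) is natural in large grids, where a nodal balance or tie-line constraint involves only neighboring agents. Part (iii) says that the communication graph breaks ties among optimal dispatches. Convergence of the dual iterates to a single point is raised in [9] for decaying step-sizes. At a fixed step-size and under (1), it holds for nondegenerate problems and can fail otherwise (Section 5).

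We next remove both the condition (1) and the penalty.

**Algorithm 2.** Initialize and choose $X(t)$ as in Algorithm 1, and set

$$
\begin{aligned}
Z(t)&=W(t)Z(t-1)+g(X(t)),\qquad x(t)=\frac{(t-1)x(t-1)+2X(t)}{t+1},\\
z(t+1)&=\frac{t\,W(t)z(t)+\eta\,[Z(t)+g(X(t))]}{t+1}.
\end{aligned}
$$

Counting the newest residual twice is the optimistic update of [16], which was combined with averaged query points in [17]. Mixing both $Z$ and $z$ is a form of second-order dynamic consensus [18]. We assume that the $W(t)$ are doubly stochastic and that, for some $\rho<1$,

$$
\|W(t)\cdots W(s+1)-\Pi\|\le C_W\rho^{\,t-s}\qquad(t\ge s).\tag{2}
$$

This holds under the usual joint connectivity assumptions [19].

**Theorem 2.** *There is a constant $C$, depending only on $N$, the sets $\mathbb X_j$, the maps $g_j$, $C_W$ and $\rho$, with the following property. For all affine costs, all $\eta>0$, all $\lambda^\star\in\mathbb Z^\star$, all $j$ and all $t\ge1$, Algorithm 2 satisfies*

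$$
\mathcal P^\star-\mathcal D(z_j(t))\le\frac1t\Big(\frac{N\|\lambda^\star\|^2}{2\eta}+C\eta\Big),
$$

$$
|f(x(t))-\mathcal P^\star|\le\frac Ct\Big(\frac{\|\lambda^\star\|^2}{\eta}+\eta\Big),\qquad \|G(x(t))\|\le\frac Ct\Big(\frac{\|\lambda^\star\|}{\eta}+1\Big).
$$

Hoffman's bound [20] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining relations. Hence $x(t)$ and every $z_j(t)$ lie within $O(1/t)$ of $\mathbb X^\star$ and $\mathbb Z^\star$, respectively.

Our constants depend on the geometry of the constraints and may be very large. There is thus no conflict with the $\Omega(1/\sqrt t)$ lower bound for nonsmooth optimization, whose instances have dimension growing with $t$.

## 3 Proof of Theorems 1 and 2

We reduce both algorithms to one recursion. Let $H$ be a Euclidean space, $Q$ an orthogonal projection on $H$, and $R$ a symmetric operator on $H$. Let $a_1,\dots,a_n\in H$ span a subspace $V$ on which the *damping condition* holds:

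$$
\langle a,Ra\rangle>\tfrac12\|Qa\|^2\qquad(0\ne a\in V).\tag{3}
$$

Let $b_1,\dots,b_n\ge0$ satisfy $(0,0)\in\operatorname{conv}\{(a_i,b_i)\}$. Given $w(0)\in QH$, $y(1)\in H$ and probability vectors $\alpha(t)$, define for $t\ge1$

$$
u(t)=\sum_i\alpha_i(t)a_i,\qquad w(t)=w(t-1)+Qu(t),\qquad y(t+1)=y(t)+w(t)+Ru(t).\tag{4}
$$

The scores, the potential and the energy are

$$
\ell_i(t)=tb_i+\langle a_i,y(t)\rangle,\qquad F(t)=-\min_i\ell_i(t),\qquad E(t)=F(t)+\tfrac12\|w(t)\|^2 .
$$

A convex combination of the scores vanishes, so $F\ge0$. Index $i$ is *used* at time $t$ if $\alpha_i(t)>0$. We assume that, for a fixed $\varepsilon\ge0$,

$$
\ell_i(t)\le-F(t)+\varepsilon\quad\text{whenever $i$ is used at time $t$.}\tag{5}
$$

**Theorem 3.** *There is a constant $C$, depending only on $(a_i)$, $Q$, $R$ and $\varepsilon$, such that $E(t)\le E(s)+C$ for all $1\le s\le t$.*

### 3.1 Bounding the energy

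In this subsection, all constants depend only on $(a_i)$, $Q$, $R$ and $\varepsilon$. In particular, they do not depend on $(b_i)$ or on the initial state.

Put $\nu_i(t)=b_i+\langle a_i,w(t)\rangle$, so that

$$
\ell_i(t+1)-\ell_i(t)=\nu_i(t)+O(1).\tag{6}
$$

By (5), (6) and $b_i\ge0$,

$$
F(t)-F(t-1)\le\varepsilon-\sum_i\alpha_i(t)\,[\ell_i(t)-\ell_i(t-1)]\le-\langle u(t),w(t-1)\rangle+O(1).
$$

Adding the change in $\frac12\|w\|^2$ gives

$$
E(t)-E(t-1)\le O(1).\tag{7}
$$

Summing (7) gives only linear growth, which corresponds to the usual error floor. We show that these gains cannot accumulate.

For a nonempty index set $J$, let $A_J=\operatorname{conv}\{a_i:i\in J\}$. Call $[s,t]$ a *$J$-interval* if only indices in $J$ are used in it. We find $c_J,C_J>0$ such that every $J$-interval satisfies

$$
E(t)-E(s)+c_J(t-s)\le C_J\qquad\text{if }0\notin A_J,\tag{8}
$$

$$
E(t)-E(s)+c_J\|w(t)-w(s)\|\le C_J\qquad\text{for every }J.\tag{9}
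$$

Theorem 3 follows from (9) with $J=\{1,\dots,n\}$. The proof has three steps:

(a) We reduce the induction step for either bound to intervals with special endpoints.

(b) We prove (8) by induction on $|J|$.

(c) We prove (9) by a second induction, using (8).

• *Step (a). Reducing to quiet rounds.* Let $d(s,t)$ denote $t-s$ when proving (8), and $\|w(t)-w(s)\|$ when proving (9). Assume the bound for all nonempty proper subsets of $J$, with a common coefficient $c>0$. If $|J|=1$, this assumption is empty and we take $c=1$.

Cut a $J$-interval from the left into *sweeps*. A sweep starting at $p$ ends at the first time $q>p$ such that every index of $J$ has been used in $(p,q]$. Group consecutive sweeps in pairs, called *rounds*. What is left over consists of at most one sweep and one unfinished sweep.

Any subinterval $[\tau,\tau']$ of a round, or of the leftover, splits into at most four single steps and two $J'$-intervals with $J'\subsetneq J$. The induction hypothesis, (7) and the triangle inequality therefore give a constant $C_1$ with

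$$
E(\tau')-E(\tau)+c\,d(\tau,\tau')\le C_1.\tag{10}
$$

Call a round $[p,q]$ *quiet* if $E(q)-E(p)+\frac c2d(p,q)>0$. It suffices to find $c'>0$ such that

$$
E(t)-E(s)+c'd(s,t)\le O(1)\quad\text{whenever $s<t$ are starting times of quiet rounds.}\tag{11}
$$

To see this, take $c_J=\min(c/2,c')$ and apply (11) to the starts of the first and last quiet rounds, if there are at least two. The last quiet round and the leftover contribute at most $2C_1$. All remaining rounds are not quiet and contribute at most zero.

Now let $[p,q]$ be quiet and let $\tau\in[p,q]$. Adding (10) for $[p,\tau]$ and $[\tau,q]$ and using quietness gives $d(p,\tau)+d(\tau,q)\le4C_1/c$. In particular, $E(q)-E(p)\ge-2C_1$. For either choice of $d$, it follows that

$$
w(\tau)=w(p)+O(1),\qquad E(\tau)-E(p)\ge-3C_1.\tag{12}
$$

Take $i,i'\in J$. By (6) and (12), every increment of $\ell_i-\ell_{i'}$ in the round equals $\nu_i(p)-\nu_{i'}(p)+O(1)$. The difference $\ell_i-\ell_{i'}$ is at most $\varepsilon$ when $i$ is used in the first sweep. It is at least $-\varepsilon$ at a strictly later time, when $i'$ is used in the second sweep. So some increment is at least $-2\varepsilon$. Exchanging the roles of $i$ and $i'$, we conclude that

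$$
\nu_i(p)-\nu_{i'}(p)=O(1)\qquad(i,i'\in J).\tag{13}
$$

Score differences within $J$ thus have bounded increments in the round. Comparing $i$ with an index used at time $p$ gives

$$
0\le\ell_i(p)+F(p)\le O(1+\tau-p)\quad\text{if $i$ is used at }\tau\in[p,q].\tag{14}
$$

• *Step (b). Proving (8).* If $0\notin A_J$, the same is true for every subset of $J$, so step (a) applies with $d(s,t)=t-s$. Quiet rounds then have bounded length. Let $s<t$ start quiet rounds. By (14), $\ell_i=-F+O(1)$ at both times, for all $i\in J$.

Put $h=t-s$. Let $\bar\alpha$ be the average of $\alpha(\tau)$ over $(s,t]$, and let $\bar a=\sum_i\bar\alpha_ia_i\in A_J$. Let $e$ be the least-norm point of the affine hull of $\{Qa_i:i\in J\}$, and let $U$ be the direction space of that hull. Then $e\perp U$, and

$$
w(t)-w(s)=hQ\bar a=he+\delta\quad\text{with }\delta\in U.
$$

By (13) at times $s$ and $t$, we have $\langle\delta,Q(a_i-a_{i'})\rangle=O(1)$ for all $i,i'\in J$. Hence $\delta=O(1)$, and we can write $\delta=\sum_{i\in J}\gamma_iQa_i$ with $\sum_i\gamma_i=0$ and $\gamma=O(1)$.

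The weights $\alpha'=\bar\alpha-\gamma/h$ are bounded and sum to one, so $F=-\sum_i\alpha_i'\ell_i+O(1)$ at times $s$ and $t$. The vector $a'=\sum_i\alpha'_ia_i$ satisfies $Qa'=e$ and $a'=\bar a+O(1/h)$. From (4),

$$
y(t)-y(s)=\sum_{\tau=s}^{t-1}w(\tau)+hR\bar a+O(1),\qquad \langle a',w(\tau)\rangle=\langle e,w(s)\rangle+(\tau-s)\|e\|^2 .
$$

Since $\sum_i\bar\alpha_ib_i\ge0$, we obtain

$$
F(t)-F(s)\le\sum_i\gamma_ib_i-h\langle e,w(s)\rangle-\frac{h(h-1)}2\|e\|^2-h\langle\bar a,R\bar a\rangle+O(1).
$$

On the other hand, (13) gives $\langle\delta,w(s)\rangle=\sum_i\gamma_i(\nu_i(s)-b_i)=-\sum_i\gamma_ib_i+O(1)$. Therefore

$$
\tfrac12\|w(t)\|^2-\tfrac12\|w(s)\|^2=h\langle e,w(s)\rangle+\frac{h^2}2\|e\|^2-\sum_i\gamma_ib_i+O(1).
$$

Adding the last two displays and using $\|e\|\le\|Q\bar a\|$ yields

$$
E(t)-E(s)\le-h\Big(\langle\bar a,R\bar a\rangle-\tfrac12\|Q\bar a\|^2\Big)+O(1).
$$

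By (3), the bracket has a positive minimum $c'$ on the compact set $A_J$. This proves (11), and hence (8).

• *Step (c). Proving (9).* If $0\notin A_J$, then (9) follows from (8), because $w$ has bounded increments. Suppose that $0\in A_J$, and apply step (a) with $d(s,t)=\|w(t)-w(s)\|$. By (8), there is a constant integer $h_0$ such that $E$ drops by more than $3C_1$ across every $J'$-interval of length $h_0$ with $0\notin A_{J'}$.

Let $[p,q]$ be quiet, and let $J'$ be the set of indices used in $[p,\min(q,p+h_0)]$. Then $0\in A_{J'}$. Indeed, if $q\le p+h_0$ then $J'=J$, and otherwise the claim follows from (12) and the choice of $h_0$.

Choose a probability vector $\pi$ on $J'$ with $\sum_i\pi_ia_i=0$, and put $\bar b=\sum_i\pi_ib_i$. Averaging (14) with these weights gives $p\bar b+F(p)=O(1)$. Both terms are nonnegative, and $p\ge1$. Since $\sum_i\pi_i\nu_i(p)=\bar b$, relation (13) now yields

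$$
F(p)=O(1),\qquad \nu_i(p)=O(1)\quad(i\in J).\tag{15}
$$

Let $s<t$ start quiet rounds. The vector $\delta=w(t)-w(s)$ lies in the cone generated by $\{Qa_i:i\in J\}$. By (15), $\langle\delta,Qa_i\rangle=O(1)$ for all $i\in J$, so $\delta=O(1)$. By Carathéodory's theorem, $\delta=\sum_{i\in J}\gamma_iQa_i$ with $\gamma\ge0$ supported on linearly independent vectors. Hence $\gamma=O(1)$, and

$$
\langle\delta,w(s)\rangle=\sum_i\gamma_i(\nu_i(s)-b_i)\le O(1).
$$

Together with (15), this gives $E(t)-E(s)+\|\delta\|\le O(1)$, which is (11). The proof of Theorem 3 is complete. ∎

### 3.2 Bounding the accumulated residuals

In this subsection and the next, constants may depend on all data, but not on $t$. Put $S(t)=\sum_{\tau\le t}u(\tau)$ and $\beta(t)=\sum_i\alpha_i(t)b_i$. Let $K$ be the cone generated by $\{a_i:b_i=0\}$, and let $V_0=K\cap(-K)$.

**Lemma 4.** *The sequences $F$ and $QS$ are bounded, $S(t)=O(\sqrt t)$, and $\sum_{\tau\le t}\beta(\tau)=O(\log t)$. If $QV_0=QH$, then $y$ and $S$ are bounded, and $\beta(t)=0$ for all large $t$.*

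*Proof.* Theorem 3 bounds $F$ and $w$, and hence $QS=w-w(0)$. Write

$$
y(t)=y(1)+m(t)+RS(t-1),\qquad m(t):=\sum_{1\le\tau<t}w(\tau)\in QH.\tag{16}
$$

By (5), $\tau\beta(\tau)+\langle u(\tau),y(\tau)\rangle\le\varepsilon$. We sum this over $\tau\le t$, using the identities

$$
\sum_{\tau\le t}\langle u(\tau),m(\tau)\rangle=\langle w(t),m(t)\rangle-\sum_{1\le\tau<t}\|w(\tau)\|^2=O(t),
$$

$$
\sum_{\tau\le t}\langle u(\tau),RS(\tau-1)\rangle=\tfrac12\langle S(t),RS(t)\rangle+O(t).
$$

The result is $\sum_{\tau\le t}\tau\beta(\tau)+\frac12\langle S(t),RS(t)\rangle=O(t)$. As $R$ is positive definite on $V$, we get $S(t)=O(\sqrt t)$. Summation by parts gives the logarithmic bound.

Now assume that $QV_0=QH$. We have $\langle a_i,y\rangle\ge-F$ whenever $b_i=0$. Applying this to a basis of $V_0$ and its negatives gives

$$
\langle v,y(t)\rangle=O(\|v\|)\qquad(v\in V_0).\tag{17}
$$

By (16), (17) and $QV_0=QH$, we have $m(t)=O(1+\|S(t)\|)$. Thus $y(t)=O(\sqrt t)$. An index with $b_i>0$ then has $\ell_i(t)\to\infty$ and is eventually unused, so $\beta(t)=0$ for large $t$.

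For $a\in V$, let $\Theta a$ minimize $\langle a',Ra'\rangle$ over the nonempty affine set $(a+V_0)\cap\ker Q$. The map $\Theta$ is linear with kernel $V_0$, and $R\Theta a$ is orthogonal to $V_1:=V_0\cap\ker Q$. The vector $S-\Theta S$ lies in $V_0$ and has bounded image under $Q$. Therefore

$$
S(t)=\Theta S(t)+S_1(t)+O(1)\quad\text{with }S_1(t)\in V_1 .
$$

If $i$ is used at a large time $t$, then (16) and (17) give

$$
\varepsilon\ge\langle a_i,y(t)\rangle=\langle\Theta a_i,y(t)\rangle+O(1)=\langle\Theta a_i,R\Theta S(t-1)\rangle+O(1).\tag{18}
$$

We now argue as in the classical perceptron mistake bound. Let $\mu(t)$ be the total weight given up to time $t$ to indices with $b_i=0$ and $a_i\notin V_0$. At large times, only these indices change $\Theta S$. By (18), the increment of $\langle\Theta S,R\Theta S\rangle$ is then at most a constant times that of $\mu$. Hence $\|\Theta S\|^2=O(1+\mu)$.

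The cone $\Theta K$ contains no line, because $\ker\Theta=K\cap(-K)$. So some linear functional is at least one at $\Theta a_i$ for all these indices, and $\mu=O(1+\|\Theta S\|)$. The two estimates together bound $\Theta S$.

Finally, (16) gives

$$
\langle S_1(t),y(t+1)\rangle=\langle S_1(t),RS_1(t)\rangle+O(\|S_1(t)\|),
$$

so (17) bounds $S_1$. Thus $S$, $m$ and $y$ are bounded. ∎

### 3.3 Deriving Theorem 1

Fix $z^\circ\in\mathbb Z_\eta$, and let $v_1,\dots,v_n$ be the vertices of $\mathbb X$. Take

$$
H=(\mathbb R^M)^N,\quad Q=\Pi,\quad R=\Lambda^\dagger,\quad a_i=g(v_i)-g^\circ,\quad b_i=\frac{\mathcal L(v_i,z^\circ)-\mathcal L(x^\circ,z^\circ)}\eta\ge0 .
$$

Expanding $x^\circ$ in vertices shows that $(0,0)\in\operatorname{conv}\{(a_i,b_i)\}$.

A vector $a\in V$ has at most $k$ nonzero entries for each coupling constraint, so $\|\Pi a\|^2\le(k/N)\|a\|^2$. The eigenvalues of $\Lambda$ on $\ker\Pi$ lie in $(0,1+\sigma]$. Therefore

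$$
\langle a,Ra\rangle-\tfrac12\|\Pi a\|^2\ge\Big(\frac{1-k/N}{1+\sigma}-\frac k{2N}\Big)\|a\|^2,
$$

and (1) implies (3).

Write $X(t)=\sum_i\alpha_i(t)v_i$. Every vertex used minimizes $\mathcal L(\cdot,z(t))$, and $u(t)=g(X(t))-g^\circ$. Define $\zeta(t)=Z(t)-z^\circ/\eta$ and $\hat y(t)=t(z(t)-z^\circ)/\eta$, with $\hat y(0)=0$. Since $\Lambda z^\circ=\eta g^\circ$,

$$
\zeta(t)=W\zeta(t-1)+u(t),\qquad\hat y(t+1)=\hat y(t)+\zeta(t).
$$

The sequence $(I-\Pi)\zeta$ is bounded, because $\sigma<1$. Applying $I-\Pi$ to the first recursion and summing gives

$$
\Lambda\hat y(t)=(I-\Pi)S(t)+O(1).\tag{19}
$$

Set $w(t)=\Pi\zeta(t)$ and $y(t)=\Pi\hat y(t)+RS(t-1)$. These satisfy (4), and $y=\hat y+O(1)$ by (19). Hence

$$
\ell_i(t)=\frac t\eta\big[\mathcal L(v_i,z(t))-\mathcal L(x^\circ,z(t))\big]+O(1).\tag{20}
$$

Thus (5) holds for some $\varepsilon$, and Lemma 4 applies.

*Part (i).* Put $B(t)=\sum_{\tau\le t}\beta(\tau)$. Since $f$ and $g$ are affine,

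$$
g(x(t))-g^\circ=\frac{S(t)}t,\qquad f(x(t))-f(x^\circ)=\frac{\eta B(t)-\langle z^\circ,S(t)\rangle}t.\tag{21}
$$

As $\Pi g^\circ=0$ and $\Pi S$ is bounded, $G(x(t))=O(1/t)$. Using $\eta Rg^\circ=(I-\Pi)z^\circ$, we also get

$$
f_\eta(x(t))-\mathcal P_\eta^\star=\frac{\eta B(t)-\langle z^\circ,\Pi S(t)\rangle}t+\frac{\eta\langle S(t),RS(t)\rangle}{2t^2}=O(\log t/t).
$$

By (19)–(21), the relations defining $\mathbb X_\eta$ and $\mathbb Z_\eta$ are violated at $x(t)$ and $z(t)$ by at most $O((1+\|S(t)\|+B(t))/t)$. Hoffman's bound gives the distance estimate.

*Part (ii).* Consider the face of $\mathbb X$ with $x^\circ$ in its relative interior. Its vertices have $b_i=0$, and the cone generated by their vectors $a_i$ is a subspace, hence contained in $V_0$. By nondegeneracy, $\Pi$ maps this subspace onto $\Pi H$.

Lemma 4 therefore bounds $y$, $S$ and $B$. So $z(t)-z^\circ=O(1/t)$, and Hoffman's bound gives the primal estimate. Since $z^\circ\in\mathbb Z_\eta$ was arbitrary, it is unique.

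*Part (iii).* We use the exact regularization argument of Mangasarian and Meyer [21]. Let $\hat x$ minimize $\psi=\frac12\langle g,\Lambda^\dagger g\rangle$ over the feasible points with $f\le\mathcal P^\star$. All constraints are linear, so the last one has a multiplier $\mu\ge0$. Then $\hat x$ minimizes both $f$ and $\psi+\mu f$ over the feasible set. Hence it solves $\mathcal P_{\eta_0}$ for $\eta_0=1/(1+\mu)$. For $\eta=\theta\eta_0$ with $0<\theta<1$,

$$
f_\eta-f_\eta(\hat x)=(1-\theta)(f-\mathcal P^\star)+\theta\,(f_{\eta_0}-\mathcal P^\star_{\eta_0}).
$$

Both terms on the right are nonnegative on the feasible set and vanish at $\hat x$. This identifies $\mathbb X_\eta$. At $x(t)$, both terms are at least $-O(1/t)$, since $x(t)$ is within $O(1/t)$ of the feasible set. Their sum is $O(\log t/t)$ by (i), so each of them is too. ∎

### 3.4 Deriving Theorem 2

Here constants depend only on the quantities listed in Theorem 2. Take

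$$
H=\mathbb R^M,\qquad Q=R=I,\qquad a_i=G(v_i),\qquad b_i=\frac N\eta\big[f(v_i)+\langle\lambda^\star,G(v_i)\rangle-\mathcal P^\star\big]\ge0 .
$$

Condition (3) holds, and expanding a primal optimizer in vertices gives $(0,0)\in\operatorname{conv}\{(a_i,b_i)\}$. Again write $X(t)=\sum_i\alpha_i(t)v_i$, so that $u(t)=G(X(t))$.

The scaled prices $Y(t)=tz(t)/\eta$ satisfy

$$
Y(1)=0,\qquad Y(t+1)=W(t)Y(t)+Z(t)+g(X(t)).
$$

Unrolling the recursion for $Z$ and using (2) gives $(I-\Pi)Z=O(1)$. Unrolling the recursion for $Y$ then gives $(I-\Pi)Y=O(1)$. The mean price $\lambda(t)=\frac1N\sum_jz_j(t)$ therefore satisfies

$$
z_j(t)-\lambda(t)=O(\eta/t).\tag{22}
$$

Put $\bar Y=\sum_jY_j$. Since $\sum_jZ_j=S$, we have $\bar Y(t+1)=\bar Y(t)+S(t)+u(t)$. Thus (4) holds with $w(t)=S(t)-N\lambda^\star/\eta$ and $y(t)=\bar Y(t)-tN\lambda^\star/\eta$. Moreover,

$$
\ell_i(t)=\frac{Nt}\eta\big[f(v_i)+\langle\lambda(t),G(v_i)\rangle-\mathcal P^\star\big],\qquad F(t)=\frac{Nt}\eta\big[\mathcal P^\star-\mathcal D(\lambda(t))\big].
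$$

By (22), condition (5) holds with an $\varepsilon$ independent of $\eta$ and $f$.

Since $y(1)=w(0)$, condition (5) gives $F(1)\le\varepsilon-\langle u(1),w(0)\rangle$. Hence $E(1)\le\frac12\|w(0)\|^2+O(1)$. The constant in Theorem 3 does not depend on $(b_i)$, so

$$
E(t)\le\frac{N^2\|\lambda^\star\|^2}{2\eta^2}+O(1).
$$

The function $\mathcal D$ is Lipschitz with constant $\max_{\mathbb X}\|G\|$. With (22), this proves the dual bound. The energy bound also gives $S(t)=O(D)$, where $D:=1+\|\lambda^\star\|/\eta$.

For the primal bounds, note that $x(t)=\frac2{t(t+1)}\sum_{\tau\le t}\tau X(\tau)$. Since

$$
\sum_{\tau\le t}\tau u(\tau)=tS(t)-\sum_{\tau<t}S(\tau)=O(tD),
$$

we have $G(x(t))=O(D/t)$. Next, (5) gives

$$
\frac{N\tau}\eta\,[f(X(\tau))-\mathcal P^\star]\le\varepsilon-\langle u(\tau),\bar Y(\tau)\rangle .
$$

The increments of $\bar Y$ are $O(D)$, so summation by parts yields $\sum_{\tau\le t}\langle u(\tau),\bar Y(\tau)\rangle=O(tD^2)$. Therefore $f(x(t))-\mathcal P^\star\le O(\eta D^2/t)$. The matching lower bound follows from $f(x)-\mathcal P^\star\ge-\|\lambda^\star\|\,\|G(x)\|$ and $\|\lambda^\star\|\le\eta D$. ∎

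## 4 Dispatch Example 1: Resonance

All three examples run Algorithm 1 with $M=1$ and $W=\Pi$. An *idle* agent has $f_j=g_j=0$.

Let $k$ identical generators have $\mathbb X_j=[-1,1]$ and $f_j=g_j=x_j$, and let the other agents be idle. The unique dual optimizer is $-1$, and $\mathbb Z_\eta=\{-\mathbf 1\}$. Put $\theta=k/N$. Theorem 1 applies when $\theta<2/3$.

**Proposition 5.** *Let $\theta\ge4/5$ and $\theta\eta=4/(2m_0-1)$ for an integer $m_0\ge1$. Then every generator $j$ satisfies*

$$
\limsup_{t\to\infty}|z_j(t)+1|=\frac{\theta\eta}4,\qquad\text{and}\qquad\limsup_{t\to\infty}\sqrt t\,|G(x(t))|=\frac k{\sqrt2}.
$$

*Moreover, if $N=k=1$, then $tG(x(t))$ is unbounded for every irrational $\eta$.*

*Proof.* In the absence of ties, all generators make the same response $u(t)$. Put

$$
\kappa=\frac1\theta-1\in[0,\tfrac14],\qquad y(t)=\frac{t(1+z_j(t))}{\theta\eta},\qquad w(t)=\frac1{\theta\eta}+\sum_{\tau\le t}u(\tau).
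$$

Algorithm 1 becomes

$$
u(t)=-\operatorname{sgn}y(t),\qquad y(t+1)=y(t)+w(t)+\kappa u(t),\qquad y(1)=w(0).
$$

Call $t$ an *$m$-start* if, after possibly changing the signs of both $y$ and $w$,

$$
w(t-1)=\frac m2-\frac14,\qquad(m-1)\Big(\kappa+\frac14\Big)<y(t)<\frac m2 .
$$

Time $1$ is an $m_0$-start. From an $m$-start, as long as the response remains $-1$,

$$
y(t+h)=y(t)+h\Big(\frac{m-h}2-\frac34-\kappa\Big).
$$

This expression is concave in $h$, and positive at $h=0$ and $h=m-1$. So the response is $-1$ for $m$ steps. After them, $-w(t+m-1)=\frac{m+1}2-\frac14$ and

$$
m\Big(\kappa+\frac14\Big)<-y(t+m)<\frac m2+\frac14+\kappa\le\frac{m+1}2 .
$$

Hence $t+m$ is an $(m+1)$-start, and no tie ever occurs. The $m$-start falls at time $t\sim m^2/2$. In the run that follows it, $\max|y|\sim m^2/8$ and $\max|w|\sim m/2$. This gives both limits.

For the last claim, let $\omega=1/\eta$ be irrational. The pair $(y(t),w(t-1))$ evolves under the bijection

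$$
\Phi(y,w)=(y+w-\operatorname{sgn}y,\ w-\operatorname{sgn}y)
$$

of $\mathbb R\times(\omega+\mathbb Z)$, where $\operatorname{sgn}0=1$. Each step advances $y$ by $\omega$ modulo one. So $\Phi$ has no periodic points, and our orbit meets no tie.

Suppose that $w$ is bounded. Then runs of constant sign have bounded length, so $y$ is bounded too. Enclose the orbit in finitely many bounded half-open intervals, and redefine $\Phi$ where it leaves them to obtain an interval exchange. The closure of an infinite forward orbit of an interval exchange is a finite union of nondegenerate intervals [22, Section 14.5]. Let $\Omega$ be this union with its right endpoints removed. As $\Phi$ is a right-continuous, injective piecewise translation, $\Phi(\Omega)=\Omega$.

The map $\Phi$ sends left endpoints of $\Omega$ to left endpoints unless $y=0$, and $\Phi^{-1}$ does so unless $y=w$. There are finitely many endpoints and no periodic points, so some orbit segment runs from $y=w$ to $y=0$. Then a positive integer multiple of $\omega$ is an integer, a contradiction. ∎

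Thus, without a sparsity condition, the $O(\eta)$ error and the $O(1/\sqrt t)$ violation allowed by the analysis in [9] are both attained on one fixed problem. Related resonant energy growth in switching Hamiltonian systems is studied in [23].

## 5 Dispatch Example 2: Wandering Prices

Take $N=2$ and $\eta=2$, with agent 2 idle, so that (1) holds. Let $\mathbb X_1$ be a triangle whose vertices have $(g_1,f_1)$ equal to $(0,0)$, $(1,-\frac14)$ and $(-1,\frac34)$. Break ties in favor of $(0,0)$. Then $\mathcal P^\star=0$ and $\mathbb Z^\star=[\frac14,\frac34]$.

The residual $u(t)=g_1(X_1(t))$ is $1$, $0$ or $-1$ according as $z_1(t)$ lies below, in or above $\mathbb Z^\star$. With $Y(t)=tz_1(t)$,

$$
Y(t+1)=Y(t)+\sum_{\tau<t}u(\tau)+2u(t).
$$

We get $u(1)=1$, $u(2)=-1$ and $Y(3)=1$. By induction, the later nonzero residuals are $u(t_n)=(-1)^n$ at the times $t_n=4\cdot3^n+1$, for $n\ge0$. Indeed, on the stretch leading up to $t_n$, we have $Y(t)=3^n$ if $n$ is even and $t-Y(t)=3^n$ if $n$ is odd.

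Thus $z_1(t)$ accumulates at every point of $\mathbb Z^\star$. Each pair of nonzero residuals costs $\frac12$, so $f_\eta(x(t))-\mathcal P^\star_\eta\sim(\log_3t)/(4t)$. Also, $G(x(t))=1/t$ infinitely often. The first two rates in Theorem 1(i) are therefore sharp.

## 6 Dispatch Example 3: Slow Tie-Breaking

Take $N=4$ and $\eta=4$, with agents 3 and 4 idle. Let $x_1,x_2\in[0,1]$, with $(g_1,f_1)=(x_1,-x_1/2)$ and $(g_2,f_2)=(-x_2,x_2/2)$. Break ties in favor of zero. Every feasible point is optimal, and $\mathbb X_\eta$ is given by $x_1=x_2=0$.

Put $y_j(t)=t(z_j(t)-\frac12)$. Agent 1 responds with $1$ exactly when $y_1<0$, and agent 2 exactly when $y_2>0$. After $n$ such responses in total, $y_1-y_2=4n$.

Right after a response, the responder's $y_j$ is at distance $3$ from zero and the other agent's is at distance $4n-3$. Both then drift at speed $\frac12$ until the other agent responds. The responses therefore alternate, and the $n$-th occurs at time $1+4(n-1)^2$. Hence $x_1(t)+x_2(t)\sim1/(2\sqrt t)$, and the third rate in Theorem 1(i) is sharp.

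## 7 Concluding Remarks

On sparsely coupled linear programs, the consensus lag makes the DDSG method with averaging converge at every fixed step-size. What remains of the $O(\eta)$ error is a static network penalty, which does not affect the limiting cost when $\eta$ is small. Algorithm 2 keeps the damping and removes the penalty.

Three questions remain open. The first is the exact sparsity threshold, which for $W=\Pi$ lies between $2/3$ and $4/5$. The second is the size of the constant in Theorem 3 for structured problems such as network flows. The third is whether the results extend to projected multipliers and to conic relaxations of power flow, since our induction needs a linear price update and finitely many vertices.

## References

[1] A. Nedić and A. Ozdaglar. Approximate primal solutions and rate analysis for dual subgradient methods. *SIAM J. Optim.* 19, 2009.

[2] A. Simonetto and H. Jamali-Rad. Primal recovery from consensus-based dual decomposition for distributed convex optimization. *J. Optim. Theory Appl.* 168, 2016.

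[3] A. Falsone, K. Margellos, S. Garatti and M. Prandini. Dual decomposition for multi-agent distributed optimization with coupling constraints. *Automatica* 84, 2017.

[4] S. Supittayapornpong, L. Huang and M. J. Neely. Time-average optimization with non-convex decision set and its convergence. arXiv:1610.02617.

[5] T. Yang and Q. Lin. RSG: Beating subgradient method without smoothness and strong convexity. *J. Mach. Learn. Res.* 19, 2018.

[6] T. Yuan and X. Xiao. Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400.

[7] Yu. Nesterov and V. Shikhman. Dual subgradient method with averaging for optimal resource allocation. *European J. Oper. Res.* 270, 2018.

[8] S. Liang, L. Y. Wang and G. Yin. Distributed dual subgradient algorithms with iterate-averaging feedback for convex optimization with coupled constraints. *IEEE Trans. Cybern.* 51, 2021.

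[9] H. Liu, S. Bose, H. D. Nguyen, Y. Guo, T. T. Doan and C. L. Beck. Distributed dual subgradient methods with averaging and applications to grid optimization. arXiv:2107.07061.

[10] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26, 1970.

[11] E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Math. Oper. Res.* 30, 2005.

[12] T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342.

[13] J. Lazarsfeld, G. Piliouras, R. Sim and S. Skoulakis. Optimism without regularization: Constant regret in zero-sum games. Preprint, 2025.

[14] J. Robinson. An iterative method of solving a game. *Ann. of Math.* 54, 1951.

[15] K. Yuan, Q. Ling and W. Yin. On the convergence of decentralized gradient descent. *SIAM J. Optim.* 26, 2016.

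[16] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

[17] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

[18] M. Zhu and S. Martínez. Discrete-time dynamic average consensus. *Automatica* 46, 2010.

[19] A. Nedić and A. Ozdaglar. Distributed subgradient methods for multi-agent optimization. *IEEE Trans. Automat. Control* 54, 2009.

[20] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[21] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM J. Control Optim.* 17, 1979.

[22] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems.* Cambridge University Press, 1995.

[23] M. Arnold and V. Zharnitsky. Pinball dynamics: Unlimited energy growth in switching Hamiltonian systems. *Comm. Math. Phys.* 338, 2015.
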